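\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\dl}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\title{Averaging Tikhonov solutions does not reduce the worst-case error at a fixed solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative scheme of Indratno and Ramm for an equation $Ku=f$ returns a convex combination of the Tikhonov solutions $v_a=(K^*K+aI)^{-1}K^*f_\dl$, $0<a\le\infty$. We ask whether such averaging can reduce the worst-case error under noise of norm at most $\dl$. For every compact operator $K$ between Hilbert spaces, every $y\perp\mathcal N(K)$ and every $\dl>0$ we prove that
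\[
\sup_{\|f_\dl-Ky\|\le\dl}\operatorname{dist}\bigl(y,\conv\{v_a\}\bigr)
=\inf_a\ \sup_{\|f_\dl-Ky\|\le\dl}\|v_a-y\|.
\]
In particular, the supremum over the noise and the infimum over $a$ commute exactly. We also prove that the worst-case error is unimodal in $a$. Among methods with an increasing real-analytic filter $\phi(t\la)$, averaging fails to help on every such problem exactly when $-x\phi''(x)/\phi'(x)$ is nonnegative and nondecreasing. For two methods of this kind we determine when the first, optimally tuned, is never worse than the second.
\end{abstract}

\section{Introduction}
Consider a Fredholm equation of the first kind,
\[
(Ku)(x):=\int_0^1K(x,z)u(z)\,dz=f(x),\qquad 0\le x\le1 .
\]
Only compactness will be used, so $K$ may be any nonzero compact operator between real or complex Hilbert spaces. Let $y\perp\mathcal N(K)$ solve $Ky=f$, and let the data be $f_\dl=f+\xi$ with $\|\xi\|\le\dl$, $\dl>0$. Put $T:=K^*K$ and $T_a:=T+aI$. The Tikhonov solutions \cite{EHN} are
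\[
v_a:=T_a^{-1}K^*f_\dl,\quad 0<a<\infty,\qquad v_\infty:=0 .
\]
Starting from the Dynamical Systems Method \cite{Ramm}, Indratno and Ramm \cite{IR} study the iteration
\begin{equation}\label{scheme}
u_n^\dl=qu_{n-1}^\dl+(1-q)v_{a_n},\qquad u_0^\dl=0,\quad a_n=\alpha_0q^n,
\end{equation}
where $0<q<1$ and $\alpha_0>0$. They prove convergence of a discretized version with a discrepancy-type stopping rule. We take $T$ and $K^*$ to be exact. Then
\begin{equation}\label{avg}
u_n^\dl=q^nv_\infty+\sum_{j=1}^n(1-q)q^{n-j}v_{a_j}
\end{equation}
is a convex combination of Tikhonov solutions.

Can this average, or any other, be more accurate than the best single Tikhonov solution? For a particular noise it can, and it can also reduce the mean square error under white noise (Section 5). We prove that in the worst case over $\|\xi\|\le\dl$ it cannot:
\begin{equation}\label{intro}
\sup_{\|\xi\|\le\dl}\ \inf_{u\in\conv\{v_a\}}\|u-y\|
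=\sup_{\|\xi\|\le\dl}\ \inf_a\|v_a-y\|
=\inf_a\ \sup_{\|\xi\|\le\dl}\|v_a-y\| .
\end{equation}
On the left, the weights are chosen with knowledge of both $y$ and $\xi$. On the right, one parameter is chosen with knowledge of $y$ before the noise is seen. No smoothness of $y$ and no condition on the spectrum of $K$ are needed. Sion's minimax theorem \cite{Sion} does not apply to the parameter $a$, because for fixed $\xi$ the error need not be unimodal in $a$. We show that its supremum over $\xi$ always is.

The middle quantity in \eqref{intro} is the benchmark in the converse theorems of Neubauer \cite{Neu}. Albani, Elbau, de Hoop and Scherzer \cite[Lemma 3.2]{AEHS} bound it from above by using a noise-independent parameter, and from below when that parameter lies in the spectrum of $T$. Their two bounds differ by a constant factor. Exact results are known for certain \emph{classes} of solutions, on which regularization with a suitable parameter is an optimal method; see Melkman and Micchelli \cite{MM}, Vainikko \cite{Vai}, and Foucart and Liao \cite{FL}. On those classes no average can help. At an individual solution Tikhonov's method is in general not even optimal among spectral filters, so that reasoning is not available.

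For random noise, Bellec and Yang \cite{BY} use convex combinations of Tikhonov solutions to match the best single one up to an additive term. Comparisons of regularization methods on individual regression problems, up to constant factors, are given in \cite{AKT,Wu,Kim}. Our comparisons concern bounded noise and hold with constant one. To our knowledge, the equalities \eqref{intro}, the unimodality theorem and the two characterizations in Section 4 are new.

The proofs use three classical ideas. These are the Lagrange description of the worst noise, as in \cite{MM,Vai}; the one-sign-change argument of total positivity \cite{Karlin}; and the use of connectedness in minimax theorems \cite{WuWT}. The observation that joins them is Lemma \ref{sign}: at the worst noise, the gradient of the error with respect to the filter changes sign at most once along the spectrum.

Section 2 proves unimodality. Section 3 contains the central statement, Theorem \ref{main}, which extends \eqref{intro} to other methods and to quadratically convex sets of solutions, and applies it to \eqref{scheme}. Section 4 classifies and compares methods with an increasing real-analytic filter. Section 5 shows the limits of the results.

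\section{Unimodality of the worst-case error}
Let $Ke_i=\sigma_i\tilde e_i$, $K^*\tilde e_i=\sigma_ie_i$, $\sigma_1\ge\sigma_2\ge\dots>0$, be a singular system, finite or infinite. Write $\la_i:=\sigma_i^2$, $y_i:=\langle y,e_i\rangle$ and $\xi_i:=\langle\xi,\tilde e_i\rangle$.

A \emph{filter} is a function $h:(0,\|T\|]\to[0,1]$ such that $h(\la)/\sqrt\la$ is bounded. It defines the bounded operator $R_hf:=\sum_ih(\la_i)\sigma_i^{-1}\langle f,\tilde e_i\rangle e_i$, and
\begin{equation}\label{err}
\|R_h(Ky+\xi)-y\|^2=\sum_i\bigl|(1-h(\la_i))y_i-h(\la_i)\xi_i/\sigma_i\bigr|^2 .
\end{equation}
Fix a nonempty bounded set $M\subset\mathcal N(K)^\perp$; the main case is $M=\{y\}$. The worst-case error of $h$ is
\[
W(h):=\sup_{y\in M}\ \sup_{\|\xi\|\le\dl}\|R_h(Ky+\xi)-y\| .
\]

We call a family of filters $(h_t)_{t\ge0}$ \emph{admissible} if the following hold.
\begin{itemize}
\item[(H0)] For each $\la$, the function $t\mapsto h_t(\la)$ is continuous and strictly increasing, with $h_0(\la)=0$ and limit $1$ as $t\to\infty$.
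\item[(H1)] For each $t$, the function $h_t(\la)/\la$ is nonincreasing in $\la$.
\item[(H2)] For $t_1<t_2<t_3$, the function
\[
\rho(\la):=\frac{h_{t_3}(\la)-h_{t_2}(\la)}{h_{t_2}(\la)-h_{t_1}(\la)}
\]
is bounded and nonincreasing.
\end{itemize}
A \emph{generator} is a real-analytic function $\phi:(0,\infty)\to(0,1)$ with $\phi'>0$, $\phi(x)=O(\sqrt x)$ as $x\to0$, and $\phi(x)\to1$ as $x\to\infty$. We set $\phi(0):=0$ and
\[
\kappa(x):=-x\phi''(x)/\phi'(x).
\]

\begin{lem}\label{adm}
(a) If $\phi$ is a generator and $\kappa$ is nonnegative and nondecreasing, then $h_t(\la):=\phi(t\la)$ is admissible.

(b) Let the filters $0=h_0<h_1<h_2<\cdots$ tend pointwise to $1$ and satisfy (H1). If each quotient $(h_{j+2}-h_{j+1})/(h_{j+1}-h_j)$ is bounded and nonincreasing, then their piecewise linear interpolation in $t$ is admissible.
\end{lem}
\begin{proof}
Condition (H0) is clear. Condition (H1) follows from concavity of $\phi$ in (a), and from linearity in (b).

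Write $h_t=\int_0^tp_\tau\,d\tau$, where $p_\tau(\la)=\la\phi'(\tau\la)$ in (a) and $p_\tau=h_{j+1}-h_j$ for $j\le\tau<j+1$ in (b). For $0<\tau<\tau'$ the quotient $p_{\tau'}/p_\tau$ is nonincreasing in $\la$. In (a) this holds because its logarithmic derivative is $(\kappa(\tau\la)-\kappa(\tau'\la))/\la$. In (b) it is a product of the given quotients. The quotient is also bounded, by $1$ in (a), and locally uniformly in $\tau,\tau'$ in (b). Hence in
\[
\rho=\int_{t_2}^{t_3}\frac{p_\tau}{p_{t_2}}\,d\tau\Big/\int_{t_1}^{t_2}\frac{p_\tau}{p_{t_2}}\,d\tau
\]
the numerator is bounded and nonincreasing, while the denominator is nondecreasing and bounded away from zero.
\end{proof}

Tikhonov's method has $\phi(x)=x/(1+x)$, $t=1/a$ and $\kappa(x)=2x/(1+x)$, so it is admissible. Part (b) applies to any admissible family sampled at points $0=t_0<t_1<\cdots$ tending to infinity. It also applies to Landweber's iteration $h_j(\la)=1-(1-\la)^j$ when $\|T\|<1$.

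We now pass to $n$ coordinates, where $n$ does not exceed the rank of $K$. Let $B_n$ be the closure of $\{(|y_1|,\dots,|y_n|):y\in M\}$, and let
\[
Z_n:=B_n\times\{x\in[0,\infty)^n:|x|\le\dl\}.
\]
This set is compact. For a filter $h$ and $z=(b,x)\in Z_n$ define
\[
\varepsilon_i:=(1-h(\la_i))b_i+h(\la_i)x_i/\sigma_i,\qquad
c_i(h,z):=\varepsilon_i\,(x_i/\sigma_i-b_i),
\]
\[
F(h,z):=\sum_{i\le n}\varepsilon_i^2,\qquad W_n(h)^2:=\max_{z\in Z_n}F(h,z).
\]
For any other filter $k$, with $d_i:=k(\la_i)-h(\la_i)$, expansion of the squares gives
\begin{equation}\label{exp}
F(k,z)=F(h,z)+2\sum_{i\le n}c_i(h,z)\,d_i+\sum_{i\le n}(x_i/\sigma_i-b_i)^2d_i^2 .
\end{equation}

\begin{lem}\label{trunc}
For every $z\in Z_n$ and every nonempty set $\cS$ of filters,
\begin{equation}\label{lift}
\sup_{y\in M}\ \sup_{\|\xi\|\le\dl}\ \inf_{k\in\cS}\|R_k(Ky+\xi)-y\|^2\ge\inf_{k\in\cS}F(k,z).
\end{equation}
Moreover, $W_n(h)$ is nondecreasing in $n$, and $\sup_nW_n(h)=W(h)$.
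\end{lem}
\begin{proof}
Suppose first that $b_i=|y_i|$ for some $y\in M$. Write $y_i=\omega_ib_i$ with $|\omega_i|=1$, and take $\xi=-\sum_{i\le n}\omega_ix_i\tilde e_i$. For every filter $k$, the first $n$ terms in \eqref{err} add up to $F(k,z)$. This gives \eqref{lift} for such $b$. The general case follows because $F(k,z)^{1/2}$ is $1$-Lipschitz in $b$ for every $k$.

With $\cS=\{h\}$ we get $W_n(h)\le W(h)$. Conversely, the $n$th partial sum in \eqref{err} is at most $W_n(h)^2$. Monotonicity follows by taking $x_{n+1}=0$.
\end{proof}

We say that $c\in\mathbb R^n$ has the \emph{threshold} $\la_*\in\{\la_1,\dots,\la_n\}$ if $c_i\ge0$ whenever $\la_i<\la_*$, and $c_i\le0$ whenever $\la_i>\la_*$.

\begin{lem}\label{sign}
Let $h$ be a filter with values in $(0,1)$ such that $h(\la)/\la$ is nonincreasing. If $z$ maximizes $F(h,\cdot)$ on $Z_n$, then $c(h,z)$ has a threshold.
\end{lem}
\begin{proof}
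Let $z=(b,x)$. All coefficients in $F$ are nonnegative, so $x$ maximizes $F(h,(b,\cdot))$ on the whole ball of radius $\dl$ in $\mathbb R^n$. Since $h>0$, we have $|x|=\dl$. By Lagrange's rule there is a real number $s$ with
\begin{equation}\label{lag}
h(\la_i)\varepsilon_i/\sigma_i=s\,x_i,\qquad i\le n .
\end{equation}
Multiplying by $x_i$ and summing gives $s\dl^2\ge\sum_ih(\la_i)^2x_i^2/\la_i>0$. The definition of $\varepsilon_i$ gives $(1-h(\la_i))(x_i/\sigma_i-b_i)=x_i/\sigma_i-\varepsilon_i$. Together with \eqref{lag}, this yields
\begin{equation}\label{key}
(1-h(\la_i))\,c_i(h,z)=\varepsilon_i^2\Bigl(\frac{h(\la_i)}{s\la_i}-1\Bigr).
\end{equation}
The last factor is nonincreasing in $\la_i$. So we may take for $\la_*$ the largest $\la_i$ with $c_i>0$, or $\la_n$ if there is none.
\end{proof}

\begin{lem}\label{three}
Let $(h_t)$ be admissible, let $c$ have the threshold $\la_*$, and put $L(t):=\sum_ic_ih_t(\la_i)$. For $t_1<t_2<t_3$, with $\rho$ as in (H2),
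\begin{equation}\label{3pt}
L(t_3)-L(t_2)\ge\rho(\la_*)\bigl(L(t_2)-L(t_1)\bigr).
\end{equation}
Consequently, for each $t$, we have $L\ge L(t)$ on $[0,t]$ or $L\ge L(t)$ on $[t,\infty)$.
\end{lem}
\begin{proof}
The left side of \eqref{3pt} minus the right side equals
\[
\sum_ic_i\bigl(\rho(\la_i)-\rho(\la_*)\bigr)\bigl(h_{t_2}(\la_i)-h_{t_1}(\la_i)\bigr),
\]
and every term is nonnegative. If $L(t_1)<L(t)$ for some $t_1<t$, then \eqref{3pt} gives $L(t_3)>L(t)$ for all $t_3>t$.
\end{proof}

\begin{thm}\label{uni}
Let $(h_t)$ be admissible and let $M\subset\mathcal N(K)^\perp$ be nonempty and bounded. For $t_1<t_2<t_3$,
\[
W(h_{t_2})\le\max\{W(h_{t_1}),W(h_{t_3})\},
\]
and the inequality is strict if $W(h_{t_1})\ne W(h_{t_3})$. In particular, every local minimum of $t\mapsto W(h_t)$ is global.
\end{thm}
\begin{proof}
Let $z$ maximize $F(h_{t_2},\cdot)$ on $Z_n$, and form $L$ from $c=c(h_{t_2},z)$. By \eqref{exp},
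\[
W_n(h_{t_j})^2\ge W_n(h_{t_2})^2+2\bigl(L(t_j)-L(t_2)\bigr),\qquad j=1,3 .
\]
Lemmas \ref{sign} and \ref{three} therefore give
\[
\rho_*W_n(h_{t_1})^2+W_n(h_{t_3})^2\ge(1+\rho_*)W_n(h_{t_2})^2
\]
for some $\rho_*$ in the interval $[\rho(\|T\|),\sup\rho]\subset(0,\infty)$. This interval is compact and does not depend on $n$. By Lemma \ref{trunc}, the same inequality holds for $W$ with some $\rho_*$ in this interval. This proves the first assertion.

If $W(h_{t'})<W(h_t)$, it follows that $W(h_{t''})<W(h_t)$ for all $t''$ strictly between $t'$ and $t$. So $t$ is not a local minimum.
\end{proof}

\section{A minimax equality}
Following \cite{DLM}, we call the nonempty bounded set $M$ \emph{quadratically convex} if the set of sequences $\{(|y_i|^2)_i:y\in M\}$ is convex. Single points have this property. So do the source sets $\{g(T)w:w\perp\mathcal N(K),\ \|w\|\le1\}$ with $g$ bounded.

Let $(h_t)$ be admissible and put $\cC:=\conv\{h_t:t\ge0\}$. We shall treat a larger class at no extra cost. Call a filter $k$ \emph{flatter} than the family if
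\[
k(\la)=h_{t(\la)}(\la)\quad\text{for a positive nonincreasing function }t(\cdot).
\]
Let $\cD$ be the convex hull of the zero filter and all flatter filters. Constant functions $t(\cdot)$ show that $\cC\subset\cD$. For Tikhonov's method the flatter filters are those of the form $\la/(\la+a(\la))$ with $a(\cdot)$ positive and nondecreasing.

\begin{lem}\label{saddle}
Let $M$ be quadratically convex, and put $m_n:=\inf_{t\ge0}W_n(h_t)$. There is $z\in Z_n$ such that $F(k,z)\ge m_n^2$ for all $k\in\cD$.
\end{lem}
\begin{proof}
Fix $\tau>1$, put $J:=[1/\tau,\tau]$, and consider the compact set
\[
\Gamma:=\{(t,z)\in J\times Z_n:\ F(h_t,z)=W_n(h_t)^2\}.
\]
We first show that $\Gamma$ is connected. Squaring each coordinate maps $Z_n$ homeomorphically onto a convex set. In the new variables $F(h_t,\cdot)$ is concave, since $(\alpha,\beta)\mapsto\sqrt{\alpha\beta}$ is concave. So the fibre of $\Gamma$ over each $t$ is nonempty and connected. If $\Gamma$ were split into two disjoint nonempty closed sets, each fibre would lie in one of them. Their projections would then split $J$ in the same way, which is impossible.

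For $(t,z)\in\Gamma$ put $L_{t,z}(t'):=\sum_ic_i(h_t,z)h_{t'}(\la_i)$. This is continuous in $(t,z,t')$. Define the closed sets
\begin{align*}
\Gamma_-&:=\{(t,z)\in\Gamma:\ L_{t,z}(\min\{t,t'\})\ge L_{t,z}(t)\text{ for all }t'\in J\},\\
\Gamma_+&:=\{(t,z)\in\Gamma:\ L_{t,z}(\max\{t,t'\})\ge L_{t,z}(t)\text{ for all }t'\in J\}.
\end{align*}
They cover $\Gamma$ by Lemmas \ref{sign} and \ref{three}. The first contains the fibre over $1/\tau$, and the second contains the fibre over $\tau$. Hence they have a common point $(t_\tau,z_\tau)$. At this point $L:=L_{t_\tau,z_\tau}$ satisfies $L\ge L(t_\tau)$ on all of $J$.

Let $\la_*$ be a threshold of $c:=c(h_{t_\tau},z_\tau)$. Let $k$ be a flatter filter with $t(\la_1),\dots,t(\la_n)\in J$. Then $k-h_{t(\la_*)}$ is nonnegative below $\la_*$, zero at $\la_*$, and nonpositive above $\la_*$. Therefore
\[
\sum_ic_ik(\la_i)\ge L(t(\la_*))\ge L(t_\tau)=\sum_ic_ih_{t_\tau}(\la_i).
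\]
This inequality is linear in $k$, so it holds for convex combinations of such filters. For all of these, \eqref{exp} gives
\[
F(k,z_\tau)\ge F(h_{t_\tau},z_\tau)=W_n(h_{t_\tau})^2\ge m_n^2 .
\]
Let $z$ be a limit point of $z_\tau$ as $\tau\to\infty$. Then $F(k,z)\ge m_n^2$ for every convex combination $k$ of flatter filters. Finally, the zero filter may be included in the combination: replace it by $h_t$ and let $t\to0$.
\end{proof}

\begin{thm}\label{main}
Let $K$ be compact, $\dl>0$, $(h_t)$ admissible and $M$ quadratically convex. Put $E:=\inf_{t\ge0}W(h_t)$. For every set $\cS$ with $\{h_t:t\ge0\}\subset\cS\subset\cD$,
\begin{equation}\label{mm}
\sup_{y\in M}\ \sup_{\|\xi\|\le\dl}\ \inf_{k\in\cS}\|R_k(Ky+\xi)-y\|=\inf_{k\in\cS}W(k)=E .
\end{equation}
If $K$ has infinite rank, the infimum defining $E$ is attained. If $M=\{y\}$ and all $R_{h_t}$ are compact, there is $\xi_*$ with $\|\xi_*\|\le\dl$ such that
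\begin{equation}\label{xi}
\|R_k(Ky+\xi_*)-y\|\ge E\qquad\text{for all }k\in\cC .
\end{equation}
\end{thm}
\begin{proof}
The first quantity in \eqref{mm} is at most the second, and the second is at most $E\le W(h_0)<\infty$. By Lemmas \ref{trunc} and \ref{saddle}, the first quantity is at least $m_n$ for every $n$. So it suffices to show that $\sup_nm_n\ge E$. If $K$ has finite rank $n$, then $m_n=E$.

Let the rank be infinite. Choose $t_n$ with $W_n(h_{t_n})\le m_n+1/n\le E+1$. Fix $i$ with $\dl/\sigma_i>2(E+1)$. For $n\ge i$ we have $W_n(h)\ge\dl h(\la_i)/\sigma_i$, and so $h_{t_n}(\la_i)<1/2$. By (H0), the sequence $t_n$ is bounded. Let $t_n\to t_*$ along a subsequence. For every $j$,
\[
W_j(h_{t_*})=\lim_nW_j(h_{t_n})\le\sup_nm_n .
\]
Thus $E\le W(h_{t_*})\le\sup_nm_n\le E$. This proves \eqref{mm} and the attainment of $E$.

Suppose now that $M=\{y\}$ and all $R_{h_t}$ are compact. For each $k\in\cC$ the function $\xi\mapsto\|R_k(Ky+\xi)-y\|$ is weakly continuous on the weakly compact ball $\|\xi\|\le\dl$. The infimum of these functions is weakly upper semicontinuous, so it attains its supremum, which is $E$.
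\end{proof}

For Tikhonov's method, the choices $\cS=\cC$ and $\cS=\{h_t\}$ give \eqref{intro}.

\begin{cor}\label{IRcor}
Let $y\perp\mathcal N(K)$ and $\dl>0$, and let $E$ be the common value in \eqref{intro}.

(a) There are data $f_\dl$ with $\|f_\dl-Ky\|\le\dl$ for which the iterates \eqref{scheme} satisfy $\|u_n^\dl-y\|\ge E$ for all $n$, $q$ and $\alpha_0$.

(b) Let $\infty=a_0>a_1>a_2>\cdots$ tend to $0$. Then
\[
\sup_{\|\xi\|\le\dl}\operatorname{dist}\bigl(y,\conv\{v_{a_j}:j\ge0\}\bigr)
=\inf_{j\ge0,\ 0\le\theta\le1}\ \sup_{\|\xi\|\le\dl}\|\theta v_{a_j}+(1-\theta)v_{a_{j+1}}-y\| .
\]
\end{cor}
\begin{proof}
Part (a) follows from \eqref{avg} and \eqref{xi}. For (b), apply Theorem \ref{main} to the interpolated family of Lemma \ref{adm}(b).
\end{proof}

Part (a) covers every stopping rule, including rules that know $y$. Part (b) shows that on a grid, everything averaging can achieve in the worst case is achieved by two neighbouring parameters. The long memory in \eqref{scheme} can cost an unbounded factor, as we show next.

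\begin{prop}\label{logloss}
Let $K$ have infinite rank, let $0\ne y\in\mathcal R(T)$, and fix $q$ and $\alpha_0$. Then $E=O(\dl^{2/3})$ as $\dl\to0$. However, there are $C>0$, a sequence $\dl_i\to0$ and data with $\|f_{\dl_i}-Ky\|\le\dl_i$ such that
\[
\|u_n^{\dl_i}-y\|\ge C\,\dl_i^{2/3}\bigl(\ln(1/\dl_i)\bigr)^{1/3}\qquad\text{for all }n\ge0 .
\]
\end{prop}
\begin{proof}
If $y=Tw$, then $\|v_a-y\|\le a\|w\|+\dl/(2\sqrt a)$. The choice $a=\dl^{2/3}$ gives the first claim.

By \eqref{avg}, the filter $k_n$ of $u_n^\dl$ satisfies, for $0<\la\le\|T\|$,
\[
1-k_n(\la)=q^n+(1-q)a_n\sum_{j=1}^n\frac1{\la+a_j}\ge C_1(n+1)q^n\ge C_2\,q^n(1+\ln q^{-n}).
\]
Here $C_1,C_2>0$ depend only on $q$, $\alpha_0$ and $\|T\|$. For large $i$ put $\dl_i:=\la_i^{3/2}\ln(1/\la_i)$ and $\xi:=-\dl_i\omega_i\tilde e_i$, where $y_i=\omega_i|y_i|$ and $|\omega_i|=1$. By \eqref{err}, the error is at least both $k_n(\la_i)\dl_i/\sigma_i$ and $\|y\|\inf_\la(1-k_n(\la))$.

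If $a_n\le\la_i$, then $n\ge1$ and $k_n(\la_i)\ge(1-q)/2$, and we use the first bound. If $a_n>\la_i$, we use the second bound and the monotonicity of $x(1+\ln(1/x))$ on $(0,1]$. In both cases the error is at least a constant multiple of
\[
\la_i\ln(1/\la_i)=\dl_i^{2/3}(\ln(1/\la_i))^{1/3}.
\]
It remains to note that $\ln(1/\la_i)\ge\frac23\ln(1/\dl_i)$ for large $i$.
\end{proof}

\section{Classification and comparison of methods}
In this section $h_t(\la)=\phi(t\la)$ for a generator $\phi$, and $G(x):=\phi(x)/x$. For the converse statements we use real diagonal matrices $K$, whose entries need not be in decreasing order, and $M=\{y\}$. A filter is then a vector $h=(h^1,\dots,h^n)$ with $h^i=h(\la_i)$, and $W$ is continuous on $[0,1]^n$. Let $\Lambda$ be the closure of the curve $\{h_t\}$, that is, the curve together with the point $(1,\dots,1)$. The closure of $\cC$ is $\conv\Lambda$.

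\begin{lem}\label{design}
Let $p>1$, $\mu>0$ and $K=\diag(1,\sqrt p)$. Let $k\in(0,1)^2$ satisfy $k^2<pk^1$ (superscripts denote coordinates). There are $y$, $\dl>0$ and $\eta>0$ such that, for all $h\in[0,1]^2$,
\[
W(h)^2\ge W(k)^2+2\bigl[\mu(h^1-k^1)-(h^2-k^2)\bigr]+\eta|h-k|^2 .
\]
\end{lem}
\begin{proof}
Put $c:=(\mu,-1)$ and choose $s$ with $\max\{k^2/p,(k^1)^2\}<s<k^1$. Then $s>(k^i)^2/\la_i$, and $k^i-s\la_i$ has the sign of $c_i$, for $i=1,2$. Define $\varepsilon_i>0$, $x_i>0$ and $y_i$ successively by
\[
(1-k^i)c_i=\varepsilon_i^2\Bigl(\frac{k^i}{s\la_i}-1\Bigr),\qquad
x_i=\frac{k^i\varepsilon_i}{s\sigma_i},\qquad
(1-k^i)y_i+\frac{k^ix_i}{\sigma_i}=\varepsilon_i .
\]
The inequality $s>(k^i)^2/\la_i$ gives $y_i>0$. Put $\dl:=|x|$ and $z:=(y,x)$.

The function $x'\mapsto F(k,(y,x'))-s|x'|^2$ is concave and is stationary at $x$. Hence $W(k)^2=F(k,z)$. Relation \eqref{lag} holds for $k$, so \eqref{key} gives $c(k,z)=c$. Now \eqref{exp} and $W(h)^2\ge F(h,z)$ prove the claim with $\eta=\min_ic_i^2/\varepsilon_i^2$.
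\end{proof}

\begin{lem}\label{linear}
Let $K$ be diagonal of order $3$ with distinct positive entries. Suppose that $\min_\Lambda W=\min_{\conv\Lambda}W$ for all $y$ and $\dl$. If $\cC$ contains a vector $k=(s\la_i)_i$ with $s>0$, then $G(t\la_1)=G(t\la_2)=G(t\la_3)$ for some $t>0$.
\end{lem}
\begin{proof}
Take $y=(1,1,1)$ and $\dl=\theta\|Ky\|$ with $0<\theta\le1$, and denote the worst-case error by $W^{(\theta)}$. By convexity of the square,
\[
\bigl(1-k^i+k^ix_i/\sigma_i\bigr)^2\le1-k^i+sx_i^2 .
\]
Summation gives $W^{(\theta)}(k)^2\le3-(1-\theta^2)\sum_ik^i$. On the other hand, the choice $x=\theta Ky$ shows that for every $h$,
\[
W^{(\theta)}(h)^2\ge\sum_i\bigl(1-(1-\theta)h^i\bigr)^2\ge3-2(1-\theta)\sum_ih^i .
\]
By assumption, for each $\theta<1$ some $h\in\Lambda$ satisfies $W^{(\theta)}(h)\le W^{(\theta)}(k)$. For this $h$ we get $2\sum_ih^i\ge\sum_ik^i$ and $W^{(\theta)}(h)^2\le3$. Letting $\theta\to1$ along a subsequence, we obtain $h\in\Lambda$ with $h\ne0$ and $W^{(1)}(h)^2\le3$.

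At $x=Ky$ all $\varepsilon_i$ equal $1$, so $F(h,(y,Ky))=3$. Thus $x=Ky$ is a maximizer, and \eqref{lag} gives $h^i=s'\la_i$ for some $s'$. Since the $\la_i$ are distinct, $h\ne(1,1,1)$. Hence $h=h_t$ with $0<t<\infty$, and $G(t\la_i)=s'/t$ for each $i$.
\end{proof}

\begin{thm}\label{class}
For a generator $\phi$ the following are equivalent.
\begin{itemize}
\item[(i)] The function $\kappa(x)=-x\phi''(x)/\phi'(x)$ is nonnegative and nondecreasing.
\item[(ii)] For every compact $K$, every $M=\{y\}$ with $y\perp\mathcal N(K)$, and every $\dl>0$, one has $\inf_{k\in\cC}W(k)=\inf_{t\ge0}W(h_t)$.
\end{itemize}
If (i) fails, then (ii) fails for a diagonal matrix of order $2$ or $3$.
\end{thm}
\begin{proof}
Lemma \ref{adm} and Theorem \ref{main} show that (i) implies (ii). Assume (ii) for diagonal matrices of orders $2$ and $3$.

\emph{Step 1: $G$ is strictly decreasing.} The function $G$ is analytic, positive and tends to $0$ at infinity. So it suffices to exclude $G'(x_0)>0$ for each $x_0$. Suppose that $G'(x_0)>0$. For $p>1$ put
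\[
D(t):=G(pt)-G(t),\qquad G_j:=G(p^jx_0),\qquad D_j:=G_{j+1}-G_j\quad(j\in\mathbb Z).
\]
Fix $p$ so close to $1$ that $D_0,D_1>0$.

We claim that $0$ is an interior point of the convex hull of the vectors $(D(t),D(pt))$, $t>0$. If not, there is $(\alpha,\beta)\ne0$ with
\[
\alpha D_j+\beta D_{j+1}\ge0\quad\text{for all }j .
\]
Summing over $j\ge l$ gives $\alpha G_l+\beta G_{l+1}\le0$ for all $l$. The first inequality at $j=0$ excludes $\alpha,\beta\le0$, and the second excludes $\alpha,\beta\ge0$. Hence $\nu:=-\alpha/\beta$ is defined and positive. There are two cases.
\begin{itemize}
\item If $\beta>0$, then $D_{j+1}\ge\nu D_j$. So $D_j>0$ for all $j\ge0$, contrary to $G_j\to0$.
\item If $\beta<0$, then $G_{l+1}\ge\nu G_l$, which forces $\nu<1$. Also $D_j\ge D_{j+1}/\nu$, so $D_j\ge D_0$ for all $j\le0$. Then $G_j\to-\infty$ as $j\to-\infty$, contrary to $G>0$.
\end{itemize}
This proves the claim.

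Finitely many of the vectors already have $0$ in the interior of their convex hull. So for every $p'$ near $p^2$, some convex combination of the vectors $(G(pt)-G(t),\,G(p't)-G(pt))$ vanishes. In other words, a sum $\sum_jw_jG(t_j\la)$ with positive $w_j,t_j$ takes the same value at $\la=1,p,p'$. Recall that $h_t(\la)=t\la G(t\la)$ and $h_0=0$. A small positive multiple of $\sum_jw_jt_j^{-1}h_{t_j}$ therefore lies in $\cC$ and is proportional to $\la$ at these three points. By Lemma \ref{linear}, for every $p'$ near $p^2$ there is $t>0$ with
\[
G(t)=G(pt)=G(p't).
\]
But $D$ is analytic and not identically zero, so only countably many $t$ satisfy the first equation. For each of them, only countably many $p'$ satisfy the second. This is a contradiction.

\emph{Step 2: $\kappa$ is nondecreasing.} Let $p>1$ and $K=\diag(1,\sqrt p)$. Then $\Lambda$ is the graph of the function $\psi_p(v):=\phi(p\phi^{-1}(v))$, extended continuously to $[0,1]$. Suppose that $\psi_p$ is not concave. Then the upper boundary of $\conv\Lambda$ contains a point $k\notin\Lambda$ with $0<k^1<1$.

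The only point of $\Lambda$ with second coordinate $1$ is $(1,1)$, so $0<k^2<1$. By Step 1, every nonzero $h\in\Lambda$ satisfies $h^2<ph^1$, and hence $k^2<pk^1$. Take a supporting line at $k$:
\[
h^2-k^2\le\mu(h^1-k^1)\qquad\text{for all }h\in\conv\Lambda .
\]
The point $h=(1,1)$ shows that $\mu>0$. Lemma \ref{design} now gives $y$ and $\dl$ for which $k$ is the unique minimizer of $W$ on $\conv\Lambda$. Since $\Lambda$ is compact and $k\notin\Lambda$, this contradicts (ii).

Thus $\psi_p$ is concave. We have $\psi_p'(\phi(x))=p\phi'(px)/\phi'(x)$, and the logarithmic derivative of the right side is $(\kappa(x)-\kappa(px))/x$. So concavity of $\psi_p$ is equivalent to $\kappa(px)\ge\kappa(x)$ for all $x$.

\emph{Step 3: $\kappa\ge0$.} If $\kappa(x_0)<0$, then $\kappa<0$ on $(0,x_0]$ by Step 2. So $\phi$ is strictly convex there, and $G$ is increasing there. This contradicts Step 1.
\end{proof}

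To compare two methods, write $E_\phi:=\inf_{t\ge0}W(\phi(t\,\cdot))$, and define $S_\phi:(0,1)\to(0,\infty)$ by
\[
S_\phi(\phi(x)):=x\phi'(x).
\]
Thus $S_\phi(v)$ is the slope of the filter at height $v$, on a logarithmic scale in $\la$. The inequality $S_\phi\ge S_{\tilde\phi}$ is the spread ordering of Bickel and Lehmann \cite{BL} for the distribution functions $\phi(e^x)$ and $\tilde\phi(e^x)$.

\begin{thm}\label{comp}
Let $\phi$ and $\tilde\phi$ be generators satisfying (i). Then $E_\phi\le E_{\tilde\phi}$ for all compact $K$, all quadratically convex $M$ and all $\dl>0$ if and only if $S_\phi\ge S_{\tilde\phi}$ on $(0,1)$.
\end{thm}
\begin{proof}
Let $S_\phi\ge S_{\tilde\phi}$ and $k(\la)=\tilde\phi(\tau\la)$ with $\tau>0$. Then $k(\la)=h_{t(\la)}(\la)$ for $t(\la):=\phi^{-1}(k(\la))/\la$, and
\[
\frac{d\ln t}{d\ln\la}=\frac{S_{\tilde\phi}(k(\la))}{S_\phi(k(\la))}-1\le0 .
\]
So $k\in\cD$. The zero filter also lies in $\cD$. Theorem \ref{main} gives $E_{\tilde\phi}\ge E_\phi$.

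Conversely, suppose that $S_{\tilde\phi}(v)>S_\phi(v)$ for some $v$. Define $\psi_p$ and $\tilde\psi_p$ as in Step 2. Their derivatives in $p$ at $p=1$ are $S_\phi$ and $S_{\tilde\phi}$. So $\Delta:=\tilde\psi_p(v)-\psi_p(v)>0$ for some $p>1$.

For $K=\diag(1,\sqrt p)$, the vector $k:=(v,\tilde\psi_p(v))$ is a member of the second family. It satisfies $k^2<pk^1$, because $\tilde\phi$ is strictly concave. Apply Lemma \ref{design} with $\mu=\psi_p'(v)>0$. Since $\psi_p$ is concave, the bracket in that lemma is at least $\Delta$ for every $h\in\Lambda$. Hence $E_\phi^2\ge W(k)^2+2\Delta>E_{\tilde\phi}^2$.
\end{proof}

The table lists standard methods. Here $N\ge1$ and $\beta,\gamma\ge1/2$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Method & $\phi(x)$ & $\kappa(x)$ & $S_\phi(v)$\\
\hline
Showalter & $1-e^{-x}$ & $x$ & $-(1-v)\ln(1-v)$\\
iterated Tikhonov & $1-(1+x)^{-N}$ & $\frac{(N+1)x}{1+x}$ & $N(1-v)(1-(1-v)^{1/N})$\\
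fractional \cite{HR} & $\frac{x^\beta}{1+x^\beta}$ & $1-\beta+\frac{2\beta x^\beta}{1+x^\beta}$ & $\beta v(1-v)$\\
fractional \cite{KR} & $\bigl(\frac x{1+x}\bigr)^\gamma$ & $1-\gamma+\frac{(\gamma+1)x}{1+x}$ & $\gamma v(1-v^{1/\gamma})$\\
\hline
\end{tabular}
\end{center}
Tikhonov's method is the case $N=1$, $\beta=1$ or $\gamma=1$. For injective $K=K^*\ge0$, the case $\beta=1/2$ is Lavrentiev's method.

By Theorem \ref{class}, averaging never helps at a fixed solution in the first two rows. In the last two rows it never helps exactly when the exponent is at most $1$, so Tikhonov's method is the borderline case.

The function $N(1-r^{1/N})=\int_r^1u^{1/N-1}du$ increases with $N$, for $0<r<1$, and tends to $-\ln r$. Theorem \ref{comp} therefore gives, for every compact $K$, every $y\perp\mathcal N(K)$ and every $\dl>0$,
\[
E_{\rm Showalter}\le\dots\le E_{N=3}\le E_{N=2}\le E_{\rm Tikhonov}\le E_{\rm fractional}.
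\]
The last term refers to either fractional method with exponent in $[1/2,1]$.

\section{Examples}
All three examples concern Tikhonov's method and can be checked by hand.

\medskip\noindent\emph{A particular noise.} Let $K=\diag(\sigma,1/\sigma)$ with small $\sigma>0$, let $y=(1/2,1/2)$, and let $f_\dl=2Ky$. Then
\[
v_a=\Bigl(\frac{\sigma^2}{\sigma^2+a},\ \frac1{1+a\sigma^2}\Bigr).
\]
As $\sigma\to0$, the errors at $a=\sigma^2,\,1,\,\sigma^{-2}$ tend to $1/2,\,1/\sqrt2,\,1/2$. So the error for this noise is not unimodal. Moreover, $y$ has positive distance from the curve $\{v_a\}$, while $(v_a+v_\infty)/2\to y$ as $a\to0$. Thus the supremum over the noise is essential in Theorems \ref{uni} and \ref{main}.

\medskip\noindent\emph{White noise.} Keep the same $K$. Let the components of $\xi$ be centered random variables of variance $1$, and let $y_i=1/\sigma_i$. The mean square error of a filter $h$ is $\sum_i\la_i^{-1}\bigl((1-h^i)^2+(h^i)^2\bigr)$. Its unique minimizer $(1/2,1/2)$ lies in $\conv\Lambda$ but not in $\Lambda$. So averaging strictly reduces this error.

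\medskip\noindent\emph{A set that is not quadratically convex.} Let $K=\diag(\sigma,1,2)$, $\dl=1$ and $M=\{y',y''\}$, where $y'=(\sqrt3,0,0)$ and $y''=(0,2,0)$. For $q=1/4$ and $\alpha_0=8$, the first iterate of \eqref{scheme} is $\frac34v_2$. Its filter values at $\la=1,4$ are $1/4$ and $1/2$. For small $\sigma$, its worst-case error is at most $7/4$ at $y''$, and at most $\bigl((\sqrt3+3\sigma/8)^2+1/16\bigr)^{1/2}$ at $y'$. So its worst-case error on $M$ is below $1.751$ for small $\sigma$.

For a single $v_a$ there are three cases.
\begin{itemize}
\item If $a\ge3.1$, then $y''$ with noise along the second axis gives an error of at least $2-1/4.1>1.756$.
\item If $\sigma\le a\le3.1$, then $y'$ with noise along the third axis gives a squared error of at least $3(1+\sigma)^{-2}+(2/7.1)^2$. This exceeds $1.754^2$ for small $\sigma$.
\item If $a\le\sigma$, then $y'$ with noise along the first axis gives an error of at least $(\sqrt3+1)/(1+\sigma)>2$.
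\end{itemize}
So quadratic convexity cannot be omitted from Theorem \ref{main}, although Theorem \ref{uni} does not need it.

\section{Conclusion}
For a compact operator, a fixed solution and noise bounded in norm, the best Tikhonov parameter chosen without seeing the noise has exactly the same worst-case error as the best average chosen after seeing it. The worst-case error is unimodal in the parameter. With exact operators, the scheme \eqref{scheme} therefore never improves on the best Tikhonov solution in this sense, and for smooth solutions it can lose a factor of order $(\ln(1/\dl))^{1/3}$.

Among real-analytic generators, the uselessness of averaging is characterized by one condition on $\kappa$. The methods that satisfy this condition are ordered by the slope of their filters.

The best parameter in these statements depends on $y$, so they do not provide a parameter choice rule. We have also not treated the version of \eqref{scheme} in which the discretization of $T$ changes from step to step.

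\end{document}
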